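\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,enumerate}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\D}{\mathbb D}
\newcommand{\mL}{\mathbb L}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\bu}{\mathbf u}
\newcommand{\eps}{\varepsilon}
\newcommand{\si}{\sigma}
\newcommand{\om}{\omega}
\DeclareMathOperator{\tour}{tour}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title[Loss of differentiability with $C^1$ vector fields]
{Loss of Differentiability in a Weak Formulation of Mean-Field Games with $C^1$ Stratonovich Vector Fields}
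\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
S\'anchez Morgado and Sierra proved classical and Malliavin differentiability for the decoupled McKean--Vlasov FBSDE of a weak formulation of mean-field games. Their state equation is a possibly degenerate Stratonovich equation with $C^{2,\alpha}_b$ vector fields. We ask how far this hypothesis can be lowered. Consider $C^1_b$ fields whose derivatives have a concave modulus of continuity $\om$. We show that the initial value of the backward equation is differentiable in the initial state, for all such fields in all dimensions, if and only if
$\int_0\om(s)\,ds/(s\sqrt{\log(1/s)})<\infty$.
When the integral diverges, we construct a well posed example in $\R^{10}$, with smooth costs, in which this value is not locally Lipschitz. For $\om(s)=\log^{-\gamma}(1/s)$, Malliavin differentiability has the same threshold $\gamma>1/2$. The examples rest on a smooth driftless diffusion in $\R^9$ that stores information about its past, at all small scales, in the digits of one coordinate.
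\end{abstract}

\maketitle

\section{Introduction}

\subsection{Mean-field games in the weak formulation}
In the games studied in \cite{SS}, a representative agent steers a state in $\R^d$ by
\[
dX_t=\si(X_t)\alpha_t\,dt+\si(X_t)\circ dW_t ,
\]
and pays a running cost $L(x,a,\mu)$ and a terminal cost $g(x,\mu)$. Here $W$ is an $m$-dimensional Brownian motion, $\si=[\si_1,\dots,\si_m]$, and $\mu$ is the distribution of the population. No ellipticity or bracket condition is imposed. We normalize the horizon to $1$. Following \cite[Section 3.3.1]{CD}, the authors of \cite{SS} remove the control by a change of measure and consider the system
\begin{align}
X^x_t&=x+\sum_{i=1}^m\int_0^t\si_i(X^x_s)\circ dW^i_s,\label{SDE}\\
Y^x_t&=g(X^x_1,\cL(X^x_1))+\int_t^1F(X^x_s,Z^x_s,\cL(X^x_s))\,ds-\int_t^1Z^x_s\cdot dW_s.\label{BSDE}
\end{align}
The driver is $F(x,z,\mu)=L(x,\hat\alpha,\mu)$, where $\hat\alpha$ minimizes $L(x,a,\mu)-a\cdot z$. Equation \eqref{SDE} means the It\^o equation with diffusion coefficient $\si$ and drift $b=\frac12\sum_i(\nabla\si_i)\si_i$.

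Theorem 1 of \cite{SS} states that the solution is differentiable in $x$ and in the sense of Malliavin when the $\si_i$ are $C^{2,\alpha}_b$. This is the usual hypothesis for Stratonovich flows: it gives $b\in C^{1,\alpha}_b$, so that Kunita's theory \cite{Ku} applies. The passage from $X$ to $(Y,Z)$ uses the theory of quadratic BSDE in \cite{AIR,dR}.

\subsection{Formulation of the problem and connection with earlier work}
Equation \eqref{SDE} makes sense as soon as $\si\in C^1_b$. For an It\^o equation with $C^1_b$ coefficients, the semigroup preserves Lipschitz functions by Gronwall's lemma, and the solution is Malliavin differentiable \cite[Theorem 2.2.1]{Nu}. We show that both properties can fail for \eqref{SDE} with $\si\in C^1_b$, even when the equation is well posed. We also measure how much additional smoothness restores them.

\begin{defn}
A \emph{modulus} is a bounded, continuous, concave, nondecreasing function $\om\not\equiv0$ on $[0,\infty)$ with $\om(0)=0$. The class $C^{1,\om}_b$ consists of the bounded maps $f$ with bounded derivative such that $|\nabla f(x)-\nabla f(x')|\le C\om(|x-x'|)$ for some $C$. We set
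\[
I_1(\om)=\int_0^{1/2}\frac{\om(s)}{s\sqrt{\log(1/s)}}\,ds,\qquad
I_2(\om)=\int_0^{1/2}\frac{\om(s)^2}{s}\,ds .
\]
For $\gamma>0$, $\om_\gamma$ denotes a modulus equal to $\log^{-\gamma}(1/s)$ near $0$.
\end{defn}

The integral $I_1$ is familiar from the continuity theory of Gaussian processes \cite{Du}, where it concerns sample paths. Here it decides the regularity of the deterministic function $x\mapsto Y_0^x$.

The closest counterexamples we know are those of Hairer, Hutzenthaler and Jentzen \cite{HHJ}. They found degenerate equations with smooth coefficients whose semigroups destroy regularity. Their coefficients have unbounded derivatives, whereas our vector fields are globally Lipschitz.

The obstacle to an example with Lipschitz fields is the forward--backward martingale decomposition of Lyons and Zheng \cite{LZ}; see also \cite{Ta} and \cite[Section 3.2]{FGGT}. After averaging over the starting point, it bounds $\int k(X)\circ dW$ in terms of $\sup|k|$ alone. Our main task is to build a smooth system for which this bound fails at one starting point, by the largest possible amount and at all small scales together. We borrow the mechanism from the lamplighter walk over $\Z^3$, which escapes at linear speed because the lamps remember where the walker has been \cite{KV}. We measure the escape by a travelling salesman length, as in the word metric of a wreath product \cite{Pa}. Our lamps are winding numbers, in the spirit of Brownian motion on abelian covers \cite{LM}.

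Section \ref{sec:results} contains the statements and Section \ref{sec:review} the facts that we quote. Section \ref{sec:prelim} gives upper bounds for Stratonovich integrals. The construction and the proofs of the theorems occupy Section \ref{sec:proofs}.

\section{Statement of results}\label{sec:results}

The spaces $\cS^p$, $\cH^p$, $\D^{1,p}$ and $\mL^{1,2}$ are recalled in Section \ref{sec:review}. We call \eqref{SDE} \emph{well posed} if it has a strong solution and pathwise uniqueness holds, for every $x$. The following is Assumption 4 of \cite{SS}, for a driver that does not depend on time.

\begin{assumption}\label{A1}
The function $g$ is bounded, and its derivatives $\nabla_xg(x,\mu)$ and $\partial_\mu g(x,\mu,v)$ are bounded and Lipschitz. The driver $F$ is differentiable in $(x,z,\mu)$, and
\[
|F|+|\nabla_xF|+|\partial_\mu F|\le M(1+|z|^2),\qquad |\nabla_zF|\le M(1+|z|).
\]
Between $(x,z,\mu,v)$ and $(x',z',\mu',v')$, the increment of $\nabla_zF$ is at most $M\Delta$, and the increments of $\nabla_xF$ and $\partial_\mu F$ are at most $M(1+|z|+|z'|)\Delta$, where
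\[
\Delta=(1+|z|+|z'|)\big(|x-x'|+W_2(\mu,\mu')+|v-v'|\big)+|z-z'|.
\]
\end{assumption}

Here $\partial_\mu$ is the Lions derivative and $W_2$ is the Wasserstein distance. The examples use only the costs
\begin{equation}\label{model}
L=\tfrac12|a|^2,\qquad F=\tfrac12|z|^2,\qquad g=\tanh x_d .
\end{equation}

\begin{rem}
The costs \eqref{model} satisfy Assumption \ref{A1} and all the hypotheses on $L$ and $g$ in \cite{SS}. The bounded solution of \eqref{BSDE} is then $Y_t^x=\log\E[e^{g(X_1^x)}\mid\mathcal F_t]$.
\end{rem}

\begin{thm}[Counterexamples]\label{main}
Let $\om$ be a modulus and let the costs be \eqref{model}.
\begin{enumerate}
\item If $I_1(\om)=\infty$, there are $C^{1,\om}_b$ vector fields $\si_1,\dots,\si_4$ on $\R^{10}$ and numbers $s_j\downarrow0$ such that \eqref{SDE} is well posed and
\[
\frac{Y_0^{s_je_{10}}-Y_0^0}{s_j}\longrightarrow\infty .
\]
If $\om=\om_\gamma$ with $0<\gamma<\frac12$, the quotient is at least $\exp\big(c\log^{1/2-\gamma}(1/s_j)\big)$ for some $c>0$ and all large $j$. The same holds with $\E g(X_1^x)$ in place of $Y_0^x$.
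\item If $I_2(\om)=\infty$, there are $C^{1,\om}_b$ vector fields $\si_1,\dots,\si_5$ on $\R^{11}$ such that \eqref{SDE} is well posed, but neither $Y_1^0$ nor the last component of $X_1^0$ belongs to $\D^{1,1}$. Moreover, $Z^0\notin(\mL^{1,2})^5$.
\end{enumerate}
\end{thm}

The next theorem shows that the condition in part (1) is exact.

\begin{thm}[Sharpness]\label{positive}
Let $d,m$ be arbitrary and let $\si_i\in C^{1,\om}_b$ with $I_1(\om)<\infty$. Then \eqref{SDE} is well posed, and the following hold for all $2\le p<\infty$.
\begin{enumerate}
\item[(X1)] For a suitable version, $x\mapsto X^x_t$ is almost surely differentiable with $\nabla X^x_t$ continuous in $(t,x)$, and $\sup_x\|\nabla X^x\|_{\cS^p}<\infty$.
\item[(X2)] $X_t^x\in(\D^{1,p})^d$ and $\sup_u\|D_uX^x\|_{\cS^p}<\infty$.
\end{enumerate}
Under Assumption \ref{A1}, the map $x\mapsto(Y^x,Z^x)\in\cS^p\times\cH^p$ is differentiable, and hence so is $x\mapsto Y_0^x$. Furthermore $(Y^x,Z^x)\in\mL^{1,2}\times(\mL^{1,2})^m$, and $D_tY^x_t$ is a version of $Z^x_t$.
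\end{thm}

\begin{rem}
Each of $I_1(\om_\gamma)$ and $I_2(\om_\gamma)$ is finite exactly when $\gamma>\frac12$. On this scale, therefore, both kinds of differentiability hold for $\gamma>\frac12$ and both can fail for $\gamma\le\frac12$. Theorem \ref{positive} covers all $C^{1,\alpha}_b$ fields with $\alpha>0$. It gives differentiability of $Y$ in $\cS^p$. We do not claim the pathwise differentiability of $x\mapsto Y^x_t$ for $t>0$, which \cite{SS} states for $C^{2,\alpha}_b$ fields.
\end{rem}

\section{Review}\label{sec:review}

We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$, and $C_b^\infty$ for the smooth maps that are bounded together with each derivative. The norms of $\cS^p$ and $\cH^p$ are $\|\sup_t|X_t|\|_p$ and $\|(\int_0^1|Z_t|^2dt)^{1/2}\|_p$. For equations with $C_b^\infty$ coefficients we always use the version of the solution that is smooth in the starting point \cite{Ku}. Positive constants $c,C$ may change from line to line.

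\subsection{Malliavin calculus and lacunary series}
As in \cite{Nu}, $\D^{1,p}$ is the closure of the smooth cylindrical variables under the norm $\|G\|_p+\|DG\|_{L^p(\Omega;L^2[0,1])}$, and $\mL^{1,2}=\D^{1,2}(L^2[0,1])$. We use three standard facts.
\begin{enumerate}
\item[(R1)] Let $G\in\D^{1,1}$ and let $h$ be a Cameron--Martin path. Then almost surely $s\mapsto G(W+sh)$ agrees almost everywhere with a locally absolutely continuous function. Indeed, by Fubini's theorem, a rapidly convergent smooth approximation converges in $W^{1,1}_{\rm loc}$ on almost every line parallel to $h$.
\item[(R2)] If $Z\in(\mL^{1,2})^m$ is adapted, then $\int_0^1 Z\cdot dW\in\D^{1,2}$ \cite[Section 1.3]{Nu}. Also $\int_0^1|Z|^2dt\in\D^{1,1}$, by the chain rule.
\item[(R3)] Suppose that $\sum_j b_j\cos(m_jx)$, with positive integers $m_{j+1}\ge2m_j$, is the Fourier series of an integrable function. Then $\sum_j b_j^2<\infty$ \cite[Chapter V]{Zy}.
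\end{enumerate}

\subsection{Quadratic BSDE}
\begin{prop}[\cite{dR,SS}]\label{transfer}
Let Assumption \ref{A1} hold, and let $X^x$, $x\in\R^d$, be continuous adapted processes that belong to $\cS^p$ and satisfy (X1) and (X2) for all $2\le p<\infty$. Then \eqref{BSDE} has a unique solution with $Y^x$ bounded, and it has the properties listed at the end of Theorem \ref{positive}.
\end{prop}

This is what the proofs of Theorems 7 and 9 of \cite{SS} establish. They verify the hypotheses of \cite[Theorems 3.1.3 and 3.2.3]{dR} by the chain rule, and use the forward process only through (X1) and (X2). Specifically, (X1) and uniform integrability make $x\mapsto X^x\in\cS^p$ continuously differentiable. The $x$-derivative of $F(X^x_t,z,\cL(X^x_t))$ is bounded by $C(1+|z|^2)(|\nabla X^x_t|+\E|\nabla X^x_t|)$, and its Malliavin derivative by $C(1+|z|^2)|D_uX^x_t|$. The terminal value is treated in the same way.

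\section{Preliminary results}\label{sec:prelim}

\subsection{Bounds for Stratonovich integrals}
Let $V_1,\dots,V_m$ be smooth vector fields on $\R^d$, and let $\zeta_t$ solve $d\zeta_t=\sum_iV_i(\zeta_t)\circ dW^i_t$ with $\zeta_0=\zeta$. For smooth $k:\R^d\to\R^m$ put
\begin{equation}\label{Sdef}
S^\zeta_t[k]=\int_0^tk(\zeta_s)\circ dW_s=\int_0^tk(\zeta_s)\cdot dW_s+\frac12\sum_i\int_0^tV_ik^i(\zeta_s)\,ds .
\end{equation}
The first lemma is the Lyons--Zheng estimate \cite{LZ,Ta} in the form that we need.

\begin{lem}\label{LZ}
Suppose that $\zeta_t$ does not explode, that $|V_i(\zeta)|\le K(1+|\zeta|)$, and that $|\dv V_i|\le K$. Let $B=\{|\zeta|<3\}$. The following hold, with $C$ depending only on $K$ and the dimensions.
\begin{enumerate}[(a)]
\item If $|k|\le K$, then $\int_B\E\exp(\lambda\sup_t|S_t^\zeta[k]|)\,d\zeta\le Ce^{C\lambda^2}$ for all $\lambda\ge0$.
\item Let $A_i$ be smooth matrix functions with $|A_i|\le K$, and let $dJ_t=\sum_iA_i(\zeta_t)J_t\circ dW_t^i$ with $J_0=I$. Then $\int_B\E\sup_t|J_t|^p\,d\zeta\le Ce^{Cp^2}$ for all $p\ge1$.
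\end{enumerate}
If $|V_i|\le K$, the same bounds hold on every translate of $B$.
\end{lem}

\begin{proof}
We first show that every smooth $f$ with $|V_if|\le K$ satisfies
\begin{equation}\label{LZf}
\int_{|\zeta|<4}\E\exp\big(\lambda\sup_t|f(\zeta_t)-f(\zeta)|\big)\,d\zeta\le Ce^{C\lambda^2}.
\end{equation}
Multiplying the $V_i$ by a dilated cutoff preserves the hypotheses, up to a fixed factor in $K$. By Fatou's lemma we may thus assume that the $V_i$ have compact support.

Let $\nu$ be the probability measure with density proportional to $(1+|\zeta|^2)^{-d}$. The functions $\beta_i=\dv V_i+V_i\log(d\nu/d\zeta)$ are bounded by $C$. Take $\zeta_0$ with law $\nu$, and let $\mathbb Q$ have as density the stochastic exponential of $\frac12\int\beta(\zeta_s)\cdot dW_s$. Under $\mathbb Q$ the generator is $\frac12\sum_i(V_i^2+\beta_iV_i)$. It is $\nu$-symmetric on $C_c^\infty$, and its semigroup preserves $C_c^\infty$. Hence the process is reversible.

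Let $M$ and $\bar M$ be the martingale parts of $f(\zeta_t)$ and $f(\zeta_{1-t})$, in the forward and backward filtrations. The drift terms cancel, so that
\[
2\big(f(\zeta_t)-f(\zeta_0)\big)=M_t-(\bar M_1-\bar M_{1-t}).
\]
Both brackets are bounded by $mK^2$, which gives the exponential bound under $\mathbb Q$. The Cauchy--Schwarz inequality transfers it to $\PP$ and proves \eqref{LZf}.

For (a), add a coordinate $s$, use the fields $V_i+k^i\partial_s$, and take $f=s$. For (b), add a vector coordinate $u$, use the fields $(V_i,A_iu)$, and take $f=\log(1+|u|^2)$. Then use $|J|^p\le C^p\int_{|u|<1}|Ju|^p\,du$.
\end{proof}

Removing the average costs the square root of a logarithm.

\begin{lem}\label{point}
Let $V_i,k\in C_b^\infty$, $0<\eps\le\frac12$ and $K\ge1$. Suppose that
\[
|V_i|+|\nabla V_i|+|k|\le K,\qquad|\nabla k|+|\nabla^2k|\le K\eps^{-K}.
\]
Then, for every unit ball $B$,
\[
\Big\|\sup_{\zeta\in B}\sup_t|S_t^\zeta[k]|\Big\|_2\le C(d,m,K)\sqrt{\log(1/\eps)} .
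\]
\end{lem}

\begin{proof}
Let $G(\zeta)=\sup_t|S^\zeta_t[k]|$. Differentiate \eqref{Sdef} in $\zeta$, and apply the Burkholder--Davis--Gundy inequality and Lemma \ref{LZ}(b) with $A_i=\nabla V_i$. This gives $\int_{3B}\E|\nabla G|^{2d}\le C\eps^{-2dK}$. By Morrey's inequality, the $\frac12$-H\"older seminorm $[G]$ of $G$ on $2B$ satisfies $\|[G]\|_2\le C\eps^{-K}$.

Compare $G(\zeta)$ with its average over the ball of radius $\eps^{2K}$ about $\zeta$, and apply Jensen's inequality to that average. We get
\[
\sup_BG\le\eps^K[G]+\frac1\lambda\log\Big(C\eps^{-2dK}\int_{2B}e^{\lambda G}\Big).
\]
By Lemma \ref{LZ}(a), the integral equals $e^{C\lambda^2}\Xi$ with $\E\Xi\le C$, and so $\|\log^+\Xi\|_2\le C$. Now take $\lambda=\sqrt{\log(1/\eps)}$.
\end{proof}

\subsection{Series with a prescribed modulus}
Let $\eps_j=\exp(-A4^j)$ with $A>0$. Splitting the integrals at the points $\eps_j$ shows that
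\begin{equation}\label{series}
I_p(\om)<\infty\iff\sum_j\big(2^j\om(\eps_j)\big)^p<\infty\qquad(p=1,2).
\end{equation}

\begin{lem}\label{coef}
Let $p\in\{1,2\}$ and $I_p(\om)=\infty$. There are $a_j\ge0$ with $\sum a_j<\infty$ and $\sum(2^ja_j)^p=\infty$ that have the following property. If $h_j$ are smooth maps with
\[
\eps_j^{-1}|h_j|+|\nabla h_j|+\eps_j|\nabla^2h_j|\le C,
\]
then $\sum a_jh_j\in C^{1,\om}_b$. For $\om=\om_\gamma$ with $\gamma\le\frac12$, one has $a_j\asymp4^{-\gamma j}$ for large $j$.
\end{lem}

\begin{proof}
Put $a_j'=\om(\eps_j)-\om(\eps_{j+1})$. Then $2^j\om(\eps_j)=\sum_{l\ge j}2^{j-l}\,2^la'_l$, so Young's inequality and \eqref{series} give $\sum(2^ja_j')^p=\infty$. Let $a_j=a_j'$ if $a_j'\ge4^{-j}$, and $a_j=0$ otherwise. The series $\sum(2^ja_j)^p$ still diverges.

At distance $s$, the oscillation of $\sum a_j\nabla h_j$ is at most
\[
C\sum_{\eps_j<s}a_j+Cs\sum_{\eps_j\ge s}a_j/\eps_j .
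\]
The first sum is at most $\om(s)$. If the second sum is not zero, let $l$ be the index of its last nonzero term. The earlier terms add up to at most $C/\eps_{l-1}\le C4^{-l}/\eps_l\le Ca_l/\eps_l$. Finally, $sa_l/\eps_l\le s\,\om(\eps_l)/\eps_l\le\om(s)$ by concavity. The assertion about $\om_\gamma$ follows from the formula for $a_j'$.
\end{proof}

\section{Proof of results}\label{sec:proofs}

\subsection{A smooth diffusion that records its past}
The core of the paper is that a single smooth system attains the bound of Lemma \ref{point} at all small scales, already in expectation.

\begin{thm}\label{recorder}
There are $C_b^\infty$ vector fields $V_1,\dots,V_4$ on $\R^9$, numbers $\eps_j=\exp(-A4^j)$ with $1/\eps_j\in\mathbb N$, and smooth maps $k_j:\R^9\to\R^4$, $j\ge j_0$, with the following properties. Let $\zeta_t$ start at $0$, and put $S_j=S^0_1[k_j]$.
\begin{enumerate}[(a)]
\item $|\nabla^pk_j|\le C_p\,\eps_j^{-p}$ for all $p\ge0$ and $j\ge j_0$.
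\item $\E S_j\ge c\,2^j$ and $\|S_j\|_2\le C2^j$ for all $j\ge j_0$.
\item The first three coordinates of $\zeta_t$ are $w_t=(W^1_t,W^2_t,W^3_t)$. Until $w$ first leaves the unit ball, each $k_j$ vanishes in a neighbourhood of $\zeta_t$.
\end{enumerate}
\end{thm}

We place a lamp at each site of a grid of mesh $r=2^{-j}$ in a cube of $\R^3$. On average, the path $w$ lights about $r^{-2}$ lamps, so the shortest tour from $w_t$ through the lit lamps grows by at least about $r^{-1}$. This growth is the Stratonovich integral of a bounded gradient. The lamp configuration can be coded with $O(r^{-2})$ digits, and each scale gets its own block of digits in one coordinate. The map $k_j$ reads the block and returns the gradient.

We first define the lamps and prove two lemmas about them. In this subsection all constants are absolute, except for the indicated dependence on orders of differentiation.

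\medskip\noindent\emph{The base process.}
Fix $P\in C_c^\infty(\R^3;\R^5)$ with $P(w)=(1,w,|w|^2)$ on $[0,3]^3$. On $\R^3\times\R^5$, with coordinates $(w,v)$, let
\[
U_i=\partial_{w_i}\quad(i=1,2,3),\qquad U_4=P(w)\cdot\nabla_v .
\]
The corresponding diffusion from $0$ is $(w_t,v_t)$, with $v_t=\int_0^tP(w_s)\,dW^4_s$.

\medskip\noindent\emph{An angle function.}
Let $\varrho(\xi,\eta)=(\xi^4+\sin^2\pi\eta)^{1/4}$ on $\R^2$. Fix a smooth, odd, nondecreasing function $\varsigma$ that equals the identity near $0$ and equals $1$ on $[\frac14,\infty)$. Put
\[
\Phi=(1-e^{2\pi\mathrm i\eta})-\varsigma(\xi\varrho)\,(1+e^{2\pi\mathrm i\eta}).
\]
Then $|\Phi|^2=4\sin^2\pi\eta+4\varsigma(\xi\varrho)^2\cos^2\pi\eta$. On $|\xi|\le1$ we therefore have $|\Phi|\ge c\varrho^2$. On the same strip, the derivative $\partial_\xi^a\partial_\eta^b$ of $\varrho$ is $O(\varrho^{1-a-2b})$, and that of $\Phi$ is $O(\varrho^{2-a-2b})$. It follows that $\Theta=\frac1{2\pi}\arg\Phi$ is a smooth map from $\{\varrho>0\}$ to $\R/\Z$, of period $1$ in $\eta$, and that
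\begin{equation}\label{angle}
\begin{gathered}
\Theta=0\ \text{ if }\xi\le-\tfrac12,\qquad\Theta=\eta+\tfrac12\ \text{ if }\xi\ge\tfrac12,\\
|\partial_\xi^a\partial_\eta^b\Theta|\le C_{a,b}\,\varrho^{-a-2b}\ \text{ if }|\xi|\le1,\ a+b\ge1 .
\end{gathered}
\end{equation}

\medskip\noindent\emph{The lamps.}
For $j\ge1$ write $r=2^{-j}$ and $n=4^j$. Let $\mathcal Z_j=r(\Z+\frac12)^3$ and $Q_j=\mathcal Z_j\cap[1,2]^3$. The sets $Q_j$ are disjoint, and $\#Q_j=r^{-3}$. For $q\in Q_j$, let $B_q$ be the open ball of radius $r/6$ about $q$, and define
\[
\xi_q(w)=1-64|w-q|^2/r^2=\mathbf b_q\cdot(1,w,|w|^2),\qquad
\eta_q(v)=\theta_j+r^{-1}\mathbf b_q\cdot v .
\]
Here $\mathbf b_q\in\R^5$ is the vector of coefficients of $\xi_q$, and $\theta_j\in[0,1]$ will be chosen in Lemma \ref{size}. On $B_q$ we have $|\xi_q|\le1$ and
\begin{equation}\label{grushin}
U_4\eta_q=\xi_q/r .
\end{equation}
Thus the noise in $\eta_q$ vanishes where $\xi_q=0$. This degeneracy will keep the process away from the singularities of $\Theta$.

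Let $\varrho_q=\varrho(\xi_q,\eta_q)$ and $\Theta_q=\Theta(\xi_q,\eta_q)$. Fix a smooth $\chi$ with values in $[0,1]$, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Put
\[
\chi_q=\chi(\varrho_q/r^6),\qquad A_q^i=\chi_q\,U_i\Theta_q,\qquad
\ell_q(t)=\int_0^tA_q(w_s,v_s)\circ dW_s .
\]
The functions $A^i_q$ are smooth and real valued. Both $A_q$ and $\Theta_q$ vanish for $w$ outside a compact subset of $B_q$. The derivatives of order $p$ of $A_q$ and $\chi_q$ are bounded by $2^{C_pj}$, and so are those of $\Theta_q$ on $\supp\chi_q$. We write $\ell^j=(\ell_q)_{q\in Q_j}$.

\begin{lem}\label{size}
One can choose $\theta_j$ so that $M_j=\sum_{q\in Q_j}\sup_t|\ell_q(t)|$ satisfies $\E M_j\le Cn$, and
\[
\PP\big(\varrho_q(w_t,v_t)\le3r^6\text{ for some }q\in Q_j,\ t\le1\big)\le Cr .
\]
\end{lem}

\begin{proof}
Let $\Gamma_q=n\int_0^1\varrho_q(w_t,v_t)^{-5/2}\mathbf 1_{B_q}(w_t)\,dt$. We have
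\[
\int_0^1\varrho(\xi,\eta)^{-5/2}d\eta\le C|\xi|^{-1/2},\qquad\int_{B_q}|\xi_q|^{-1/2}dw=Cr^3 .
\]
The density of $w_t$ on $[1,2]^3$ is bounded uniformly in $t$. Hence the average of $\sum_q\E\Gamma_q$ over $\theta_j\in[0,1]$ is at most $Cn$. Fix $\theta_j$ with $\sum_q\E\Gamma_q\le Cn$.

On $B_q$ we have $|\nabla\xi_q|\le C/r$, $|\nabla^2\xi_q|\le C/r^2$ and $|\xi_q|\le\varrho_q\le2$. Together with \eqref{angle} and \eqref{grushin}, this gives
\[
|A_q^i|^2+|U_iA_q^i|\le Cn\varrho_q^{-2}\mathbf 1_{B_q} .
\]
By the Burkholder--Davis--Gundy inequality,
\[
\E\sup_t|\ell_q(t)|\le C\,\E(\Gamma_q^{1/2}+\Gamma_q)\le C\,\PP(w\text{ hits }B_q)+C\,\E\Gamma_q .
\]
The hitting probability is at most $r$. Summing over $q$ gives $\E M_j\le Cn$.

Next let $f_q=1-\chi(\varrho_q/(3r^6))$. Its derivatives are supported in $\{\varrho_q\le6r^6\}$, so the same computation gives
\[
|U_if_q|^2+|U_i^2f_q|\le Cr^3\,n\varrho_q^{-5/2}\mathbf 1_{B_q}.
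\]
The process $f_q(w_t,v_t)$ starts at $0$. If it reaches $1$, then its martingale part or its drift part reaches $\frac12$. By the inequalities of Doob and Markov, this has probability at most $Cr^3\,\E\Gamma_q$. The sum over $q$ is at most $Cr^3n=Cr$.
\end{proof}

\begin{lem}\label{lit}
Let $R_j=\{q\in Q_j: w\text{ hits }B_q\text{ by time }1\}$ and $\lambda_j=\#\supp\ell^j(1)$.
\begin{enumerate}[(a)]
\item There is a deterministic family $\mathcal R_j$ of at most $e^{Cn}$ subsets of $Q_j$, each with at most $Cn$ points, such that $R_j$ lies in one of them with probability at least $1-e^{-n}$.
\item $\|\lambda_j\|_2\le Cn$ and $\E\lambda_j\ge cn$.
\end{enumerate}
\end{lem}

\begin{proof}
Consider the successive times at which $w$ has moved a distance $r$ from its position at the previous such time. Let $T_j$ be the number of these times in $(0,1]$. Brownian scaling and the exponential Markov inequality give $\PP(T_j\ge l)\le e^{n-cl}$. So $T_j\le C_0n$ outside an event of probability $e^{-n}$, and $\|T_j\|_2\le Cn$.

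Partition $\R^3$ into half-open cubes of side $r$ centred on $\mathcal Z_j$. From one of these times to the next, $w$ stays in the block of $27$ cubes around its current cube. The sequence of cubes at the first $C_0n$ times thus has at most $27^{C_0n}$ possible values. On $\{T_j\le C_0n\}$, each value determines a set of at most $27(C_0n+1)$ sites that contains $R_j$. This proves (a). Since $\lambda_j\le\#R_j\le27(T_j+1)$, it also proves the first bound in (b).

Fix $q\in Q_j$, and let $\tau$ be the hitting time of $\{|w-q|\le r/32\}$. In three dimensions $\PP(\tau\le\frac12)\ge cr$. Let $\tau'$ be the smaller of $\tau+r^2$ and the first exit time after $\tau$ from $\{|w-q|<r/16\}$. The event $E_q=\{\tau\le\frac12,\ \tau'=\tau+r^2\}$ depends only on $w$ and has probability at least $cr$. On $[\tau,\tau']$ we have $\xi_q\ge\frac34$, and hence $d\ell_q=d\eta_q=r^{-1}\xi_q\,dW^4$.

Now shift $W^4$ by the adapted path $h$ with $\dot h_t=\mathbf 1_{[\tau,\tau']}(t)/(r\xi_q(w_t))$. This path depends only on $w$, and $\int\dot h^2dt\le2$. On $E_q$, the shift raises $\eta_q$ and $\ell_q$ at time $\tau'$ by exactly $1$. It leaves the later increments of $\ell_q$ unchanged, because $A_q$ depends on $v$ only through $\eta_q$ modulo $1$. So it raises $\ell_q(1)$ by $1$.

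Let $\pi_q=\PP(\ell_q(1)\ne0\mid E_q)$. The Cameron--Martin formula, applied given $w$, and the Cauchy--Schwarz inequality yield $1-\pi_q\le e\sqrt{\pi_q}$. Therefore $\PP(\ell_q(1)\neq0)\ge cr$. Summing over the $r^{-3}$ sites finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{recorder}]
Let $H\ge2$ be an integer, to be fixed at the end, and choose $j_0$ with $2^{j_0}\ge H$. Until $H$ is fixed, no constant $c$ or $C$ depends on it.

\emph{Step 1: coding.}
Let $\cG_j$ be the set of $\bu\in\Z^{Q_j}$ that are supported in a member of $\mathcal R_j$ and satisfy $\sum_q|u_q|\le Hn$. The number of points of $\Z^l$ with $\ell^1$ norm at most $Hn$ is at most
\[
e^n\Big(\sum_{u\in\Z}e^{-|u|/H}\Big)^l\le e^n(3H)^l .
\]
So there is an absolute integer $C_1\ge2$ such that
\[
\#\cG_j\le N_j:=H^{C_14^j}.
\]
Note that $N_{j+1}=N_j^4$ and $N_j\ge\max(Hn,n^2)$.

There are integers $\kappa_q\in[1,N_j^2]$, $q\in Q_j$, such that $\bu\mapsto\kappa\cdot\bu=\sum_q\kappa_qu_q$ is injective on $\cG_j$. Indeed, for independent uniform $\kappa_q$, each of the fewer than $N_j^2$ pairs collides with probability at most $N_j^{-2}$. Since $|\kappa\cdot\bu|\le N_j^3$ on $\cG_j$, these codes are also distinct modulo $N_j^6$.

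Set $\eps_j=N_j^{-8}$, so that $A=8C_1\log H$ and $\eps_{j-1}/\eps_j=N_j^6$. On $\R^9$, with coordinates $\zeta=(w,v,y)$, define
\[
V_i=U_i+\Big(\sum_{j\ge j_0}\eps_j\sum_{q\in Q_j}\kappa_qA^i_q\Big)\partial_y .
\]
The $j$th term has $C^p$ norm at most $N_j^{-6}2^{C_pj}$. Thus $V_i\in C_b^\infty$, with bounds independent of $H$, and
\begin{equation}\label{digits}
y_t=\sum_{j\ge j_0}\eps_j\,\kappa\cdot\ell^j(t).
\end{equation}

\emph{Step 2: tours.}
For $\bu\in\R^{Q_j}$ and $q\in\mathcal Z_j$, let $\tour_\bu(q)$ be the least number of steps of a nearest-neighbour path in $\mathcal Z_j$ that starts at $q$ and visits every point of $\supp\bu$. We use four properties of this number:
\begin{itemize}
\item it vanishes for $\bu=0$;
\item it is at least $\#\supp\bu-1$;
\item it changes by at most $1$ when $q$ moves to a neighbour;
\item it does not depend on the entry $u_q$.
\end{itemize}
Take $\beta\in C_c^\infty(\R^3)$ with $\beta\ge0$, $\sum_{l\in\Z^3}\beta(\cdot-l)=1$, and $\beta=1$ on the ball of radius $\frac13$. Put
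\[
G_\bu(w)=r\sum_{q\in\mathcal Z_j}\tour_\bu(q)\,\beta\big((w-q)/r\big).
\]
Then $G_0=0$, $G_\bu\ge r(\#\supp\bu-1)$, and $|\nabla^pG_\bu|\le C_pr^{1-p}$ for $p\ge1$. On the doubled ball $2B_q$, the function $G_\bu$ equals the constant $r\tour_\bu(q)$.

\emph{Step 3: decoding.}
For $l<j$, the ratio $\eps_l/\eps_j$ is a multiple of $N_j^6$. Hence
\[
\Psi_j=\eps_j^{-1}\Big(y-\sum_{j_0\le l<j}\eps_l\sum_{q\in Q_l}\kappa_q\Theta_q\Big)
\]
is well defined with values in $\R/N_j^6\Z$, wherever the $\Theta_q$ involved are defined. Let $\psi$ be a fixed smooth bump, equal to $1$ on $[-\frac18,\frac18]$ and supported in $[-\frac14,\frac14]$. We regard it as a function on $\R/N_j^6\Z$, and define
\[
k_j=\Big(\prod_{j_0\le l<j}\prod_{q\in Q_l}\chi_q\Big)
\sum_{\bu\in\cG_j}\psi(\Psi_j-\kappa\cdot\bu)\,\big(\nabla G_\bu(w),0\big).
\]
The product vanishes near the singularities of $\Psi_j$, so $k_j$ is smooth. Near any point, at most one summand is nonzero, and at most one factor of each scale differs from $1$. On the support of the product, the derivatives of $\Psi_j$ of order $p\ge1$ are bounded by $C_p/\eps_j$. Those of the product and of $\nabla G_\bu$ are bounded by $2^{C_pj}\le C_p'/\eps_j$. This proves (a), with absolute constants.

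Before $w$ leaves the unit ball, $y$ and all the $\Theta_q$ vanish. Only $\bu=0$ then contributes near $\zeta_t$, and $G_0=0$. This proves (c).

By (a) and Lemma \ref{point},
\begin{equation}\label{upper}
\|S_j\|_2\le C2^j\sqrt{\log H}.
\end{equation}

\emph{Step 4: the value of $S_j$.}
Let $\Omega_j$ be the event on which the following hold:
\begin{enumerate}[(i)]
\item $\varrho_q(w_t,v_t)>3\cdot2^{-6l}$ for all $l\ge j_0$, $q\in Q_l$ and $t\le1$;
\item $M_l\le16^l$ for all $l\ge j_0$;
\item $M_j\le Hn$, and $R_j$ lies in a member of $\mathcal R_j$.
\end{enumerate}
Lemmas \ref{size} and \ref{lit} give $\PP(\Omega_j^c)\le C2^{-j_0}+C/H\le C/H$.

We work on $\Omega_j$, using the local property of stochastic integrals. By (i), each $\chi_q$ equals $1$ near the path. The chain rule then gives $\ell_q(t)=\Theta_q(w_t,v_t)$ modulo $1$. By \eqref{digits} and (ii), $\Psi_j(\zeta_t)$ equals $\kappa\cdot\ell^j(t)$ modulo $N_j^6$, up to an error of at most
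\[
N_j^8\sum_{l>j}N_l^{-8}N_l^2N_l\le2N_j^{-12}<\tfrac18 .
\]

Cut $[0,1]$ at the alternating stopping times at which $w$ reaches $\bigcup_{q\in Q_j}\overline{B_q}$ and leaves $\bigcup_{q\in Q_j}2B_q$. This gives finitely many intervals, of two types.

On an interval where $w$ avoids all the $B_q$, the configuration $\ell^j$ is constant and integer valued. By (iii) it is an element $\bu$ of $\cG_j$. So $k_j=(\nabla G_\bu,0)$ near the path, and the integral of $k_j\circ dW$ over the interval is the increment of $G_{\ell^j(t)}(w_t)$.

On an interval where $w$ stays in one ball $2B_q$, we have $k_j=0$, and only the entry $\ell_q$ of $\ell^j$ changes. Hence $G_{\ell^j(t)}(w_t)=r\tour_{\ell^j(t)}(q)$ is constant there.

Adding over the intervals, we obtain
\[
S_j=G_{\ell^j(1)}(w_1)\ge r(\lambda_j-1)\qquad\text{almost surely on }\Omega_j .
\]
Lemma \ref{lit}(b) and \eqref{upper} now give
\[
\E S_j\ge r(\E\lambda_j-1)-\big(r\|\lambda_j\|_2+\|S_j\|_2\big)\PP(\Omega_j^c)^{1/2}
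\ge2^j\Big(c-H^{-2}-C\sqrt{\tfrac{\log H}{H}}\Big).
\]
Fixing $H$ large proves (b).
\end{proof}

\subsection{The counterexamples}
We use the following form of the Paley--Zygmund inequality, which is a consequence of the Cauchy--Schwarz inequality. If $\E S>0$, then
\begin{equation}\label{PZ}
\PP(S\ge\tfrac12\E S)\ge(\E S)^2/(4\|S\|_2^2).
\end{equation}

\begin{proof}[Proof of Theorem \ref{main}]
Take $V_i$, $k_j$, $\eps_j$ and $S_j$ from Theorem \ref{recorder}. All sums over scales start at $j_0$. Note that $C_b^\infty\subset C_b^{1,\om}$, since $\om(s)\ge c\min(s,1)$.

\emph{Part (1).}
Take $a_j$ from Lemma \ref{coef} with $p=1$. Let $\phi$ be smooth, equal to $1$ on $[-1,1]$, and supported in $[-2,2]$. On $\R^{10}$, with coordinates $(\zeta,z)$, define
\[
\si_i=V_i+\Big(\sum_la_l\,z\,\phi(z/\eps_l)\,k^i_l(\zeta)\Big)\partial_z .
\]
These fields belong to $C^{1,\om}_b$, by Theorem \ref{recorder}(a) and Lemma \ref{coef}. They are smooth on $\{z\ne0\}$.

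Truncate the sum at $l=j$. The truncated fields are in $C_b^\infty$, with $C^1$ norms bounded uniformly in $j$. For the truncated system, $z_t=z_0\exp(S_t[\bar k_j])$, where
\[
\bar k_j=\sum_{l\le j}a_l\,\phi(z/\eps_l)\,k_l .
\]
Lemma \ref{point} applies to $\bar k_j$ with $\eps=\eps_j$. From any starting point, $\sup_t|S_t[\bar k_j]|$ is therefore less than $\frac12\log(1/\eps_j)$ outside an event of probability $C4^{-j}$.

Put $s_j=\eps_j^2$. In the band $2\eps_{j+1}<|z|<\eps_j$, the full and truncated fields coincide, and $\bar k_j=\sum_{l\le j}a_lk_l$. By local uniqueness for smooth coefficients, every solution of the full equation has the following property.
\begin{quote}
$(*)$ After a stopping time at which $|z|=s_j$, with conditional probability at least $1-C4^{-j}$, it follows the truncated solution and satisfies $\eps_j^{5/2}\le|z|\le\eps_j^{3/2}$ up to time $1$.
\end{quote}

A continuous path that goes from $z=0$ to $z\ne0$, or the reverse, crosses the level $|z|=s_j$ for all large $j$. After the first such crossing it leaves the range given in $(*)$. Letting $j\to\infty$, we see that this has probability zero. So the locally unique solution started in $\{z\neq0\}$ never reaches $\{z=0\}$. On $\{z=0\}$ the $z$-components of $\si$ and $b$ vanish, and $(\zeta_t,0)$ is the only solution. Thus \eqref{SDE} is well posed, and $z$ keeps its sign. In particular $Y_0^0=\E g(X_1^0)=0$.

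Now start from $x=s_je_{10}$. Outside an event of probability $C4^{-j}$, we have
\[
z_1=s_j\exp(\Sigma_j)\le1,\qquad\Sigma_j=\sum_{l\le j}a_lS_l .
\]
Let $b_j=\sum_{l\le j}2^la_l$, which tends to infinity. Theorem \ref{recorder}(b) gives $\E\Sigma_j\ge cb_j$ and $\|\Sigma_j\|_2\le Cb_j$. By \eqref{PZ}, $\PP(\Sigma_j\ge cb_j)\ge c$. Since $z_1>0$ almost surely, Jensen's inequality gives, for large $j$,
\[
Y_0^x\ge\E g(X_1^x)=\E\tanh z_1\ge c\,s_j\exp(cb_j).
\]
For $\om=\om_\gamma$ with $\gamma<\frac12$, we have $b_j\asymp2^{(1-2\gamma)j}\asymp\log^{1/2-\gamma}(1/s_j)$. This proves (1).

\emph{Part (2).}
Take $a_j$ from Lemma \ref{coef} with $p=2$. By \eqref{PZ}, there is $\delta\in(0,1)$ with $\PP(S_j\ge c2^j)\ge\delta$ for all $j$. It follows that
\begin{equation}\label{div}
\PP\Big(\sum_ja_j^2S_j^2=\infty\Big)\ge\delta .
\end{equation}
Otherwise the sum would be bounded on an event $E$ with $\PP(E)>1-\delta$. But $\E[\mathbf 1_ES_j^2]\ge c^24^j(\PP(E)+\delta-1)$, which contradicts $\sum4^ja_j^2=\infty$.

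Let $f\ge0$ be smooth on $\R^3$ and supported in $\{|w|<\delta/2\}$, with $f(0)=1$. On $\R^{11}$, with coordinates $(\zeta,u,z)$, define
\[
\si_i=V_i+\Big(\sum_ja_j\eps_j\sin(u/\eps_j)\,k_j^i(\zeta)\Big)\partial_z\quad(i\le4),\qquad\si_5=f(w)\,\partial_u .
\]
These fields belong to $C^{1,\om}_b$ by Lemma \ref{coef}. The equation is well posed, because $\zeta$ solves a smooth equation and then $u$ and $z$ are obtained by integration. The series converges in $C^1_b$, so it can be integrated term by term.

Start from $0$, and let $\tau$ be the exit time of $w$ from the unit ball. Let $\Omega'$ be the event that $w$ does not return to $\{|w|\le\delta/2\}$ between times $\tau$ and $1$. In three dimensions $\PP(\Omega')\ge1-\delta/2$. Before $\tau$, the $k_j$ vanish near the path, by Theorem \ref{recorder}(c). After $\tau$, the coordinate $u$ is constant on $\Omega'$. Hence, almost surely on $\Omega'$,
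\[
z_1=\varphi(u_1),\qquad u_1=\int_0^1f(w_t)\,dW^5_t,\qquad
\varphi(u)=\sum_ja_j\eps_jS_j\sin(u/\eps_j).
\]
The last series converges uniformly almost surely, since $\E|S_j|\le C2^j$. So $\varphi$ is continuous and $2\pi$-periodic. Both $\varphi$ and $\Omega'$ depend only on $W^1,\dots,W^4$.

The distribution $\varphi'$ has the Fourier series $\sum_ja_jS_j\cos(u/\eps_j)$. By (R3) and \eqref{div}, there is a subset of $\Omega'$ of probability at least $\delta/2$ on which $\varphi$ is not locally absolutely continuous. Since $\varphi$ is bounded, the same is true of $\tanh\varphi$.

Replacing $W_t^5$ by $W^5_t+st$ leaves $\varphi$ and $\Omega'$ unchanged. It adds $s\int_0^1f(w_t)\,dt$ to $u_1$, and this integral is positive. By (R1) and Fubini's theorem, neither $z_1$ nor $Y_1^0=\tanh z_1$ belongs to $\D^{1,1}$. Finally,
\[
Y_1^0=Y_0^0-\frac12\int_0^1|Z^0_t|^2dt+\int_0^1Z^0_t\cdot dW_t ,
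\]
so (R2) shows that $Z^0\notin(\mL^{1,2})^5$.
\end{proof}

\begin{rem}
Part (1) also applies to the optimal cost $-\log\E e^{-g(X_1^x)}$ of the control problem with costs \eqref{model}. It vanishes at $x=0$. At $x=s_je_{10}$ it is at least $\frac12\E g(X_1^x)$, because $0\le g(X^x_1)\le1$.
\end{rem}

\subsection{Sharpness}
\begin{proof}[Proof of Theorem \ref{positive}]
By Proposition \ref{transfer}, it suffices to treat the forward equation. Let $B$ be a unit ball. No constant below depends on its centre.

\emph{Step 1: existence.}
Let $\si^\eps(x)=\int\si(x-\eps y)\rho(y)\,dy$, where $\rho$ is a mollifier supported in the unit ball. Let $X^{x,\eps}$ be the corresponding solution, in a version that is smooth in $(x,\eps)$ for $\eps>0$. The gradient of $\si^\eps(x)$ in $(x,\eps)$ is bounded. For each fixed $\eps$, Lemma \ref{LZ}(b) therefore applies to the Jacobian of $(x,\eps)\mapsto(X_t^{x,\eps},\eps)$. It gives
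\begin{equation}\label{sobolev}
\int_0^1\!\!\int_B\E\sup_t|\nabla_{x,\eps}X^{x,\eps}_t|^p\,dx\,d\eps\le Ce^{Cp^2}.
\end{equation}
By Morrey's inequality there is a random variable $\Lambda$, with $\|\Lambda\|_p\le C_p$ for all $p$, such that on $B\times(0,1)$
\begin{equation}\label{holder}
\sup_t|X_t^{x,\eps}-X_t^{x',\eps'}|\le\Lambda\big(|x-x'|+|\eps-\eps'|\big)^{1/2}.
\end{equation}
So $X^{x,\eps}$ converges locally uniformly as $\eps\to0$. The limit $X^x$ solves \eqref{SDE}, because $\si^\eps$ and its It\^o correction converge uniformly to $\si$ and $b$.

\emph{Step 2: comparison of Jacobians.}
In this proof let $\eps_j=\exp(-4^j)$. Write $\si^j$, $X^j$ and $J^j=\nabla X^j$ for the objects with $\eps=\eps_j$. For an invertible matrix put $\langle J\rangle=\max(|J|,|J^{-1}|)$, in the operator norm.

We claim that for $R\ge1$ and $0<\delta<\frac14$ there is $j_1$ with the following property. Outside an event of probability at most $\delta$, for all $x\in B$, $t\le1$ and $l\ge j\ge j_1$,
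\begin{equation}\label{claim}
\sup_{s\le t}\langle J^j_s\rangle\le R\quad\Longrightarrow\quad\sup_{s\le t}|(J_s^j)^{-1}J^l_s-I|\le\delta .
\end{equation}

The matrix $K^j=(J^j)^{-1}J^{j+1}$ satisfies
\[
dK^j=\sum_i(J^j)^{-1}\big[\nabla\si_i^{j+1}(X^{j+1})-\nabla\si_i^j(X^j)\big]J^{j+1}\circ dW^i .
\]
Let $\Pi$ be a smooth, compactly supported map on matrices with $\Pi(M)=M$ for $|M|\le3R$. Put $\eps=\eps_{j+1}$. In the variables $(x,x',M,M')$, consider the fields
\[
\Big(\si_i^j(x),\ \si_i^{j+1}(x'),\ -\eps\,\Pi(M/\eps)\nabla\si_i^j(x),\ \eps\,\nabla\si_i^{j+1}(x')\Pi(M'/\eps)\Big).
\]
Their $C^1$ norms are bounded by a constant $C_R$, since $|\nabla^2\si^j|+|\nabla^2\si^{j+1}|\le C/\eps$. The solution from $(x,x,\eps I,\eps I)$ equals $(X^j,X^{j+1},\eps(J^j)^{-1},\eps J^{j+1})$ as long as $\langle J^j\rangle,\langle J^{j+1}\rangle<3R$.

With $\phi$ as in the proof of Theorem \ref{main}, consider the integrand
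\[
\phi\big(|x-x'|/\eps_{j-1}\big)\,\Pi(M/\eps)\big[\nabla\si_i^{j+1}(x')-\nabla\si_i^j(x)\big]\Pi(M'/\eps).
\]
It is bounded by $C_R\,\om(\eps_{j-1})$, and its first two derivatives are bounded by $C_R\,\eps^{-2}$. Divide it by $\om(\eps_{j-1})\ge c\eps$, and apply Lemma \ref{point} to each entry. This gives random variables $\Xi_j$ with
\[
\E\,\Xi_j\le C_R\,2^j\om(\eps_{j-1})
\]
such that, for all $x\in B$, we have $|K^j_t-I|\le\Xi_j$ as long as $\langle J^j\rangle,\langle J^{j+1}\rangle<3R$ and $|X^j-X^{j+1}|<\eps_{j-1}$. By \eqref{holder}, the last condition holds at all times if $\Lambda<1/\eps_{j-1}$.

By \eqref{series}, we can choose $j_1$ so that $\Lambda<1/\eps_{j_1-1}$ and $\sum_{j\ge j_1}\Xi_j\le\delta/2$ outside an event of probability at most $\delta$. Assume these two bounds and the left side of \eqref{claim}. Until one of $\langle J^j\rangle,\dots,\langle J^l\rangle$ reaches $2R$, all the products $K^jK^{j+1}\cdots K^{l'}$ with $l'<l$ lie within $e^{\delta/2}-1\le\delta$ of $I$. Up to time $t$, this keeps all these norms at most $R/(1-\delta)<2R$. So the level $2R$ is not reached by time $t$, and \eqref{claim} follows.

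\emph{Step 3: moments and convergence.}
Apply \eqref{claim} with $R=2$ and $j=j_1$. The finitely many systems with $j\le j_1$ have $C_b^\infty$ coefficients. Hence there is $\tau>0$ such that each of them satisfies $\sup_{B\times[0,\tau]}\langle J^j\rangle\le2$ with probability at least $1-\delta$. Consequently
\begin{equation}\label{short}
\PP\Big(\sup_{B\times[0,\tau]}\langle J^j\rangle\ge3\Big)\le2\delta\qquad\text{for every }j.
\end{equation}

Fix $j$ and $x$. Let $\tau_0=0$, and let $\tau_{l+1}$ be the first time $t$ after $\tau_l$ at which $\langle J^j_t(J^j_{\tau_l})^{-1}\rangle=3$. Up to time $\tau_l$ we have $\langle J^j\rangle\le3^l$. If $\tau_l\le1$, then at most $1/\tau$ of the first $l$ gaps exceed $\tau$. The strong Markov property and \eqref{short} therefore give
\[
\PP(\tau_l\le1)\le2^l(2\delta)^{l-1/\tau}.
\]
Since $\delta$ is arbitrary,
\begin{equation}\label{moments}
\sup_{j,x}\E\sup_t\langle J_t^j\rangle^p<\infty\qquad\text{for all }p<\infty .
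\end{equation}

Suppose for the moment that $\si$ has compact support. Finitely many unit balls then cover the supports of all the $\si^j$, and $J^j=I$ elsewhere. So \eqref{short} holds with $\R^d$ in place of $B$ and $C\delta$ in place of $2\delta$. Repeat the stopping argument, now restarting the whole flow and taking the supremum over starting points. This shows that the variables $\sup_{x,t}\langle J^j_t\rangle$ are tight. By \eqref{claim} with $R$ large, $J^j$ is Cauchy in probability for the uniform norm on $B\times[0,1]$.

The same conclusion holds for general $\si$. Indeed, $\sup_{j,\,x\in B,\,t}|X^j_t|$ is finite by \eqref{holder}. Cutting $\si$ off outside a large ball thus changes none of these flows on $B$, except on an event of small probability.

The limit of $J^j$ is $\nabla X$, and \eqref{moments} gives (X1). For $u\le t$ we have $D_uX^j_t=J^j_t(J^j_u)^{-1}\si^j(X_u^j)$. By \eqref{moments}, these derivatives converge in every $L^p$, uniformly in $u$ and $t$. Since $D$ is closed, (X2) follows.

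\emph{Step 4: uniqueness.}
We use a telescoping argument, as in \cite{Da}. Let $X_{s,t}$ be the flow constructed in Step 1 from the initial time $s$. It inherits the flow property from the approximations. By (X1), $\E|X_{t,1}(x)-X_{t,1}(x')|\le C|x-x'|$.

Let $\tilde X$ be any solution from $x$, and put $\Delta_{s,t}=\tilde X_t-X_{s,t}(\tilde X_s)$. The coefficients are bounded, so $\E|\Delta_{s,t}|^2\le C(t-s)$. Since $\si$ is Lipschitz and $b$ is bounded and uniformly continuous, this improves to
\[
\E|\Delta_{s,t}|^2\le C\int_s^t\E|\Delta_{s,u}|^2du+o\big((t-s)^2\big),
\]
uniformly in $s$. Gronwall's lemma gives $\E|\Delta_{s,t}|=o(t-s)$. Now telescope $X_{t,1}(\tilde X_t)$ along $t=l/N$. The flow after time $t$ is independent of the past, so
\[
\E|\tilde X_1-X_1^x|\le C\sum_{l<N}\E|\Delta_{l/N,(l+1)/N}|\longrightarrow0\qquad(N\to\infty).
\]
The same argument applies to every terminal time in $[0,1]$.
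\end{proof}

\begin{rem}
Step 1 does not use $I_1(\om)<\infty$. Apply Morrey's inequality to \eqref{sobolev} with $p=\sqrt{\log(1/s)}$, where $s=|x-x'|$ is small. For every modulus, the solution constructed there satisfies
\[
\|X^x-X^{x'}\|_{\cS^2}\le Ce^{Cp}s^{1-(d+1)/p}\le s\exp\big(C\sqrt{\log(1/s)}\big).
\]
As $\gamma\downarrow0$, the exponent $\frac12-\gamma$ in Theorem \ref{main}(1) thus approaches the largest value that a well posed example can have.
\end{rem}

\section{Conclusions}

For differentiability of the solution of \eqref{SDE}--\eqref{BSDE} in the sense of Theorem \ref{positive}, the $C^{2,\alpha}_b$ hypothesis of \cite{SS} can be replaced by $C^{1,\om}_b$ in all dimensions exactly when $I_1(\om)<\infty$. It cannot be replaced by $C^1_b$, even for a well posed state equation and smooth costs without interaction. The same condition is sufficient for Malliavin differentiability, and it is necessary on the scale $\om_\gamma$. We have not decided Malliavin differentiability for moduli with $I_1(\om)=\infty$ and $I_2(\om)<\infty$, and we have not tried to minimize the dimensions of the examples.

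\end{document}
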